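\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dom}{dom}

\begin{document}
\title{Sharp error tolerances for the inexact proximal point method\\ for variational inequalities on Hadamard manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how large the relative errors $\sigma_k$ may be in the inexact proximal point method, with enlargements and without a correction step, for monotone variational inequalities on finite dimensional Hadamard manifolds. Earlier convergence theorems ask for $\sum\sigma_k<\infty$ or $\sum\sigma_k^2<\infty$. We allow $\sigma_k=O(1/\sqrt k)$ and prove that the iterates either converge to a solution or tend to infinity. They converge if the constraint set is bounded or the manifold is Euclidean, and for these two classes our conditions on nonincreasing tolerances are also necessary. For problems with a bounded solution set, unit proximal parameters and $\sigma_k=C/\sqrt{k+1}$, convergence is guaranteed exactly when $C\le\sqrt2$. If neither the problem nor the manifold is restricted, nonincreasing tolerances must be square summable. Applications to optimization and equilibrium problems are given.
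\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
The proximal point method is one of the basic tools of optimization on spaces of nonpositive curvature. It was brought to Hadamard manifolds in \cite{FO} for convex functions and in \cite{LLM} for monotone vector fields; see \cite{Nemeth,LY} for variational inequalities on manifolds and \cite{CK} for a recent treatment in Hadamard spaces. Its subproblems can seldom be solved exactly, so one wants to know how inaccurately they may be solved.

We study this question for the method of Bento, Ferreira and Papa Quiroz \cite{BFP}. Given a monotone vector field $X$ and a closed convex set $\Omega$ in a Hadamard manifold $M$, it computes $p^{k+1}$ and a residual
$$
e^{k+1}\in X^{\epsilon_k}(p^{k+1})+N_\Omega(p^{k+1})-\lambda_k\exp^{-1}_{p^{k+1}}p^k,
$$
where $X^{\epsilon}$ is the enlargement of $X$ \cite{BIS,BBF}. The residual obeys one of Rockafellar's criteria \cite{Rock}, namely $\|e^{k+1}\|\le\theta_k$ or $\|e^{k+1}\|\le\sigma_kd(p^k,p^{k+1})$. The main theorem of \cite{BFP} gives convergence when $\{\lambda_k\}$ stays in a compact subset of $(0,\infty)$ and $\{\epsilon_k\}$, $\{\theta_k\}$, $\{\sigma_k\}$ are summable.

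Summable absolute errors on manifolds had been treated in \cite{WLLY}. For relative errors, the weakest condition known to us for general monotone problems is $\sum\sigma_k^2<\infty$. It is due to Han and He \cite{HH} in linear spaces and to Tang and Huang \cite{TH} on Hadamard manifolds, in both cases without enlargements. The recent paper \cite{LSV} on convex minimization allows more general $\lambda_k$, with summable relative errors. A constant tolerance can cause divergence unless a correction step is added to the method \cite{SS,LSV}. Nonsummable errors can also be absorbed by Tikhonov regularization if an approximate solution is enough \cite{LMT}.

Our purpose is to go beyond square summability for the unmodified method, and to find where convergence ends. Theorem~\ref{th:main} allows $\sigma_k$ to be $O(1/\sqrt k)$ plus a square summable sequence, and it contains the main theorem of \cite{BFP}. Theorems~\ref{th:iff} and~\ref{th:escape} show that it is sharp. The table summarizes the outcome in the simplest case, where $\lambda_k\equiv1$, $\epsilon_k\equiv\theta_k\equiv0$ and $\{\sigma_k\}$ is nonincreasing.
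\begin{center}
\begin{tabular}{ll}
\toprule
Class of solvable problems & All runs converge if and only if\\
\midrule
$\Omega$ bounded, $M$ arbitrary & $\sigma_k=O(1/\sqrt k)$\\
$\Omega$ arbitrary, $M$ Euclidean & $\sigma_k=O(1/\sqrt k)$\\
solution set bounded, $M$ arbitrary & $C\le\sqrt2$ \ (for $\sigma_k=C/\sqrt{k+1}$)\\
no restriction & $\sum\sigma_k^2<\infty$\\
\bottomrule
\end{tabular}
\end{center}
Sufficiency in the last line is the result of \cite{HH,TH}. As far as we know the other statements are new, even in $\R^n$. For the first two classes we also obtain the exact joint condition on $\sigma_k$, $\epsilon_k$ and $\theta_k$.

The usual quasi-Fej\'er argument does not see the dimension, and the first two lines of the table are false in Hilbert space. Our additional ingredient is Proposition~\ref{pr:key}. An exact proximal orbit that starts at distance $R$ from a solution travels at most $R\sqrt N$ in $N$ steps \cite{BL}, and for each $N$ a planar rotation attains this order \cite{GY}. We show that, near a solution, one vector field can come close to this bound for only a bounded number of dyadic values of $N$, because well separated values require almost orthogonal directions. For convex minimization in $\R^n$, dimension dependent bounds on the whole length of the orbit are known through self-contracted curves \cite{BD}. No such bound is available here, since the orbit of a monotone operator in the plane may have infinite length.

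Section~\ref{sec:prelim} collects notation and three geometric lemmas. Section~\ref{sec:method} contains the method, its convergence analysis and the examples that prove sharpness. Section~\ref{sec:appl} treats optimization and equilibrium problems, and Section~\ref{sec:concl} lists some open questions.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We gather here the facts about Hadamard manifolds and monotone vector fields that will be used later.

\subsection{Notation and terminology}
Throughout, $M$ is a Hadamard manifold of finite dimension $n\ge1$, with distance $d$, and $B[q,R]$ is the closed ball with center $q$ and radius $R$. For all $x,y,z\in M$,
\begin{equation}\label{eq:cos}
d^2(x,z)+d^2(z,y)-2\la\exp_z^{-1}x,\exp_z^{-1}y\ra\le d^2(x,y).
\end{equation}
Equivalently, $\exp_z^{-1}$ is $1$-Lipschitz. The function $d(x,\cdot)$ is convex. The function $\frac12d^2(x,\cdot)$ is smooth, its gradient at $z$ is $-\exp_z^{-1}x$, and its Hessian is at least the identity. We use the quasilinearization of Berg and Nikolaev \cite{BN},
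$$
Q(x,x';y,y'):=\tfrac12\left[d^2(x,y')+d^2(x',y)-d^2(x,y)-d^2(x',y')\right].
$$
It equals $\la x'-x,y'-y\ra$ in $\R^n$. In every CAT(0) space, and so in $M$, it satisfies (see \cite{BN})
\begin{equation}\label{eq:CS}
|Q(x,x';y,y')|\le d(x,x')\,d(y,y').
\end{equation}

\begin{definition}
We call $\rho\in(0,\infty]$ a flat radius at $q$ if $B[q,\rho]$ does not contain $n+1$ pairs of points $x_a\ne x_a'$, $a=0,\dots,n$, such that
\begin{equation}\label{eq:orth}
|Q(x_a,x_a';x_b,x_b')|\le\frac1{4n}\,d(x_a,x_a')\,d(x_b,x_b')\qquad\text{for all }a\ne b.
\end{equation}
\end{definition}

\begin{lemma}\label{le:flat}
Every $q\in M$ has a flat radius. If $M=\R^n$, then $\rho=\infty$ is a flat radius.
\end{lemma}
\begin{proof}
The function $F(\xi,\zeta)=-\frac12d^2(\exp_q\xi,\exp_q\zeta)$ is smooth on $T_qM\times T_qM$ and $\nabla_\xi F(0,\zeta)=\zeta$. Hence $\partial_\xi\partial_\zeta F(0,0)=I$. Choose $\rho$ such that $\|\partial_\xi\partial_\zeta F-I\|\le1/(4n)$ whenever $\|\xi\|,\|\zeta\|\le\rho$. In $\R^n$ we can take $\rho=\infty$. Given pairs in $B[q,\rho]$, let $\xi_a=\exp_q^{-1}x_a'-\exp_q^{-1}x_a\neq0$. Integration of the mixed derivative over a product of two segments gives
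$$
|Q(x_a,x_a';x_b,x_b')-\la\xi_a,\xi_b\ra|\le\frac1{4n}\|\xi_a\|\|\xi_b\|.
$$
The case $a=b$ shows that $d^2(x_a,x_a')\le2\|\xi_a\|^2$. So \eqref{eq:orth} would imply $|\la\xi_a,\xi_b\ra|\le\frac3{4n}\|\xi_a\|\|\xi_b\|$ for $a\ne b$. The Gram matrix of the $n+1$ vectors $\xi_a/\|\xi_a\|$ would then be strictly diagonally dominant, hence invertible. This is impossible in dimension $n$.
\end{proof}

The next two lemmas compare a curve that turns little with its chord.

\begin{lemma}\label{le:broken}
Consider a broken geodesic with vertices $z_0,\dots,z_L$, where $z_i\ne z_{i+1}$. For $0<i<L$, let $\varphi_i$ be the norm of the difference between its outgoing and incoming unit velocities at $z_i$. If $\sum_i\varphi_i\le1/2$, then $d(z_0,z_L)\ge\frac12\sum_{i<L}d(z_i,z_{i+1})$.
\end{lemma}
\begin{proof}
Let $h(s)$ be the distance from $z_0$ to the point of the curve at arclength $s$. On the first segment $h'=1$. On every segment $h$ is convex, so $h'$ does not decrease. At a vertex $z_i\ne z_0$ the gradient of $d(z_0,\cdot)$ is a unit vector, so $h'$ drops by at most $\varphi_i$. By induction over the segments, $h>0$ and $h'\ge1/2$ for $s>0$.
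\end{proof}

\begin{lemma}\label{le:curve}
Every smooth curve $c:[0,1]\to M$ satisfies $\|\exp^{-1}_{c(1)}c(0)+\dot c(1)\|\le\frac12\max_t\|\nabla_t\dot c\|$.
\end{lemma}
\begin{proof}
Let $V(t)$ and $H(t)$ be the gradient and the Hessian of $\frac12d^2(c(0),\cdot)$ at $c(t)$. Then $H\succeq I$ and $HV=V$. The field $Z=V-t\dot c$ satisfies $Z(0)=0$ and, for $t>0$,
$$
\nabla_tZ=(H-I)\dot c-t\nabla_t\dot c=-t^{-1}(H-I)Z-t\nabla_t\dot c.
$$
Thus $\la\nabla_tZ,Z\ra\le t\|\nabla_t\dot c\|\|Z\|$, which gives $\|Z(1)\|\le\int_0^1t\|\nabla_t\dot c\|\,dt$.
\end{proof}

\subsection{Enlargement of monotone vector fields}
A multivalued vector field $X:M\rightrightarrows TM$ is \emph{monotone} if
$$
\la u,\exp_p^{-1}y\ra+\la w,\exp_y^{-1}p\ra\le0\qquad\text{whenever }u\in X(p),\ w\in X(y).
$$
A monotone field with domain $M$ is \emph{maximal} if it has no proper monotone extension. By Zorn's lemma, each monotone field with domain $M$ is contained in a maximal one. A continuous monotone map on $\R^n$ is itself maximal.

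\begin{definition}[\cite{BIS,BBF}]
For $\epsilon\ge0$, the enlargement of a monotone field $X$ is
$$
X^\epsilon(p):=\left\{u\in T_pM:\ \la u,\exp_p^{-1}y\ra+\la w,\exp_y^{-1}p\ra\le\epsilon\ \text{ for all }y\in M,\ w\in X(y)\right\}.
$$
\end{definition}
Clearly $X\subset X^\epsilon$. The normal cone of a closed convex set $\Omega$ at $p\in\Omega$ is
$N_\Omega(p)=\{w\in T_pM:\la w,\exp_p^{-1}y\ra\le0\text{ for all }y\in\Omega\}$, and $N_\Omega(p)=\varnothing$ for $p\notin\Omega$. The following consequence of \cite[Corollary 3.14]{LY} is recorded in \cite[Lemma 3]{BFP}.

\begin{lemma}\label{le:res}
Let $X$ be maximal monotone with $\dom X=M$, and let $\Omega$ be nonempty, closed and convex. For all $x\in M$ and $\mu>0$ there is exactly one $y\in\Omega$ with $\mu\exp_y^{-1}x\in X(y)+N_\Omega(y)$.
\end{lemma}
We denote this point by $J_\mu x$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Inexact Proximal Point Method for Variational Inequalities}\label{sec:method}
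%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
The variational inequality for $X$ and $\Omega$ asks for $p\in\Omega$ and $u\in X(p)$ with $\la u,\exp_p^{-1}y\ra\ge0$ for all $y\in\Omega$. In terms of the monotone field $A:=X+N_\Omega$, its solution set is $S:=\{p:0\in A(p)\}$. This is also the fixed point set of each $J_\mu$. Our assumptions on the problem are those of \cite{BFP}:
\begin{itemize}
\item[\bf A1.] $\dom X=M$, and $\Omega$ is closed and convex;
\item[\bf A2.] $X$ is maximal monotone;
\item[\bf A3.] $S\ne\varnothing$.
\end{itemize}
As in that paper, $0<\hat\lambda\le\lambda_k\le\tilde\lambda$ for all $k$. The following scheme includes both of its algorithms.

\medskip\hrule
\begin{algorithm}\label{alg}
{\bf Inexact proximal point method with absolute and relative errors}
\begin{description}
\item[0.] Choose $\{\lambda_k\}\subset[\hat\lambda,\tilde\lambda]$, nonnegative sequences $\{\epsilon_k\}$, $\{\theta_k\}$, $\{\sigma_k\}$, and $p^0\in\Omega$.
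\item[1.] For $k=0,1,\dots$, find $p^{k+1}\in\Omega$ and $e^{k+1}\in T_{p^{k+1}}M$ with
\begin{gather}
e^{k+1}\in X^{\epsilon_k}(p^{k+1})+N_\Omega(p^{k+1})-\lambda_k\exp^{-1}_{p^{k+1}}p^k,\label{eq:incl}\\
\|e^{k+1}\|\le\theta_k+\sigma_k\,d(p^k,p^{k+1}).\label{eq:err}
\end{gather}
\end{description}
\end{algorithm}
\hrule\medskip

The algorithm is well defined, since $p^{k+1}=J_{\lambda_k}p^k$ and $e^{k+1}=0$ are always admissible. We call any sequence $\{p^k\}$ that it can generate a \emph{run}. No stopping test is imposed, because $p^{k+1}=p^k$ does not certify a solution when $\epsilon_k$ or $\theta_k$ is positive.

Let $I_j:=\{k:2^j\le k<2^{j+1}\}$ for $j\ge0$. Our conditions on the tolerances are:
\begin{itemize}
\item[\bf T1.] $\sum_k\theta_k<\infty$ and $\sum_k\epsilon_k<\infty$;
\item[\bf T2.] $\sigma_k\le\bar\sigma/\sqrt k+\tau_k$ for $k\ge1$, where $\bar\sigma\ge0$, $\tau_k\ge0$ and $\sum_k\tau_k^2<\infty$;
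\item[\bf T3.] $\sum_j\Gamma_j<\infty$, where $\Gamma_j:=\big(\sum_{k\in I_j}\sigma_k^2\big)^{1/2}\big(\sum_{k\in I_j}\epsilon_k\big)^{1/2}$.
\end{itemize}

\begin{remark}
If T1 holds and $\sum\sigma_k^2<\infty$, then T2 holds, and T3 follows from the Cauchy--Schwarz inequality. If $\{\sigma_k\}$ and $\{\epsilon_k\}$ are nonincreasing, then T1--T3 are equivalent to
\begin{equation}\label{eq:mono}
\sum_k\theta_k<\infty,\qquad\sum_k\epsilon_k<\infty,\qquad\sup_k\sqrt k\,\sigma_k<\infty,\qquad\sum_k\sigma_k\sqrt{\epsilon_k}<\infty.
\end{equation}
Indeed, T2 bounds $k\sigma_{2k}^2\le\sum_{i=k}^{2k-1}\sigma_i^2$. Also $\sum_{I_j}\sigma_k\sqrt{\epsilon_k}\le\Gamma_j\le2^j\sigma_{2^j}\sqrt{\epsilon_{2^j}}$, and Cauchy's condensation test applies. For example, $\sigma_k=C/\sqrt{k+1}$ and $\epsilon_k=\theta_k=(k+1)^{-1-\gamma}$ satisfy T1--T3 for all $C,\gamma>0$.
\end{remark}

Dividing $X$, $\lambda_k$, $e^{k+1}$ and the three tolerances by $\hat\lambda$ does not change the runs. \emph{From now on we therefore assume that $1\le\lambda_k\le\Lambda$.} By \eqref{eq:incl} and the definitions of $X^\epsilon$ and $N_\Omega$,
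\begin{equation}\label{eq:step}
\big\la e^{k+1}+\lambda_k\exp^{-1}_{p^{k+1}}p^k,\ \exp^{-1}_{p^{k+1}}y\big\ra+\la w,\exp_y^{-1}p^{k+1}\ra\le\epsilon_k\qquad\text{whenever }w\in A(y).
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Length of exact orbits}\label{sec:exact}
Fix $q\in S$. For $w\in A(y)$ put $g(y,w):=-\la w,\exp_y^{-1}q\ra$, which is nonnegative by monotonicity. An \emph{$R$-orbit} is a sequence $z_{k+1}=J_{\mu_k}z_k$ with $z_0\in B[q,R]$ and arbitrary $\mu_k\in[1,\Lambda]$. For such an orbit we write
$$
\ell_k=d(z_k,z_{k+1}),\qquad v_{k+1}=\mu_k\exp^{-1}_{z_{k+1}}z_k\in A(z_{k+1}),\qquad g_{k+1}=g(z_{k+1},v_{k+1}).
$$
Thus $\ell_k\le\|v_{k+1}\|\le\Lambda\ell_k$. When $\ell_{k-1},\ell_k>0$, we define $\varphi_k$ as in Lemma~\ref{le:broken}. In Hilbert space, the monotonicity of $\|v_k\|$ and the bound on it in the next lemma go back to \cite{BL}.

\begin{lemma}\label{le:orbit}
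Every $R$-orbit stays in $B[q,R]$ and has the following properties.
\begin{enumerate}
\item[(a)] $\sum_k\ell_k^2\le R^2$ and $\sum_kg_k\le\Lambda R^2/2$.
\item[(b)] $\|v_{k+1}\|\le\|v_k\|\le\Lambda R/\sqrt k$ for $k\ge1$. If $v_{k+1}\ne0$, then $\|v_{k+1}\|\le e^{-\varphi_k^2/2}\|v_k\|$.
\item[(c)] $d^2(z_{k+1},y)-d^2(z_k,y)\le2\big(g(y,w)+R\|w\|\big)$ whenever $w\in A(y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:cos}, for every $y\in M$,
\begin{equation}\label{eq:exact}
d^2(z_{k+1},y)+\ell_k^2-d^2(z_k,y)\le\frac2{\mu_k}\la v_{k+1},\exp^{-1}_{z_{k+1}}y\ra.
\end{equation}
For $y=q$ the right side is $-2g_{k+1}/\mu_k$. So the orbit stays in $B[q,R]$, and (a) follows by summation.

Monotonicity at $z_k$ and $z_{k+1}$ reads $\ell_k\|v_{k+1}\|\le\la-v_k,\exp_{z_k}^{-1}z_{k+1}\ra$. The vector $-v_k$ has the direction of the incoming velocity at $z_k$. Hence, if $v_{k+1}\ne0$, then $v_k\ne0$ and $\|v_{k+1}\|\le(1-\varphi_k^2/2)\|v_k\|$. It follows that $k\|v_k\|^2\le\Lambda^2\sum_i\ell_i^2$, and (b) is proved.

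For (c), monotonicity and the Lipschitz property of $\exp_y^{-1}$ give
$$
\la v_{k+1},\exp^{-1}_{z_{k+1}}y\ra\le-\la w,\exp_y^{-1}z_{k+1}\ra\le g(y,w)+R\|w\|.
$$
Insert this in \eqref{eq:exact}.
\end{proof}

Next we show that an orbit whose residual is still of the worst possible order has a long chord whose endpoints are almost equidistant from given approximate solutions.

\begin{lemma}\label{le:chord}
Let $0<\kappa\le1$ and let $m\ge(16\Lambda/\kappa)^2$ be an integer. Consider an $R$-orbit with $\|v_{4m}\|\ge\kappa R/\sqrt m$, and a set $\mathcal Y$ of at most $2n$ pairs $(y,w)$ with $w\in A(y)$. Then there are indices $k,k'\ge m$ such that
\begin{equation}\label{eq:chord1}
d(z_k,z_{k'})\ge\frac{\kappa^2R}{64\Lambda^2},\qquad g_k+g_{k'}\le\frac{4\Lambda R^2}m,
\end{equation}
and, for all $(y,w)\in\mathcal Y$,
\begin{equation}\label{eq:chord2}
|d^2(z_{k'},y)-d^2(z_k,y)|\le8n\left[16\sqrt m\,\big(g(y,w)+R\|w\|\big)+\frac{4R\,(R+d(y,q))}{\sqrt m}\right].
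\end{equation}
\end{lemma}
\begin{proof}
Let $L=\lfloor\kappa\sqrt m/(16\Lambda)\rfloor$, so that $\kappa\sqrt m/(32\Lambda)\le L\le\sqrt m$. Choose $k$ uniformly at random in $\{m,\dots,2m-1\}$ and put $k'=k+L$. We apply Markov's inequality three times.

First, Lemma~\ref{le:orbit}(b) gives
$$
\sum_{i=m}^{4m-1}\varphi_i^2\le2\log\frac{\|v_m\|}{\|v_{4m}\|}\le2\log\frac\Lambda\kappa\le\frac{\Lambda^2}{\kappa^2},
\qquad\text{hence}\qquad\sum_{i=m}^{4m-1}\varphi_i\le\frac{2\Lambda\sqrt m}\kappa.
$$
So $\sum_{k<i<k'}\varphi_i$ has mean at most $(L/m)\,2\Lambda\sqrt m/\kappa\le1/8$. It exceeds $1/2$ with probability at most $1/4$.

Second, by Lemma~\ref{le:orbit}(a), $g_k+g_{k'}$ has mean at most $\Lambda R^2/m$. The second inequality in \eqref{eq:chord1} fails with probability at most $1/4$.

Third, fix $(y,w)\in\mathcal Y$ and let $\Delta_i=d^2(z_{i+1},y)-d^2(z_i,y)$. Since $|\Delta_i|=2\max\{\Delta_i,0\}-\Delta_i$, Lemma~\ref{le:orbit}(c) yields
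$$
\sum_{i<4m}|\Delta_i|\le16m\big(g(y,w)+R\|w\|\big)+d^2(z_0,y)-d^2(z_{4m},y).
$$
The last difference is at most $4R(R+d(y,q))$. The left side of \eqref{eq:chord2} has mean at most $(L/m)\sum_{i<4m}|\Delta_i|$, and $L/m\le1/\sqrt m$. So \eqref{eq:chord2} fails for this pair with probability at most $1/(8n)$.

These probabilities add up to at most $3/4$, so some $k$ avoids all the exceptional events. For this $k$, Lemma~\ref{le:broken} gives $d(z_k,z_{k'})\ge L\|v_{4m}\|/(2\Lambda)\ge\kappa^2R/(64\Lambda^2)$.
\end{proof}

Define
$$
\beta(N,R):=\sup\left\{\frac1{R\sqrt N}\sum_{k<N}\ell_k:\ \{z_k\}\text{ is an $R$-orbit}\right\}.
$$
Lemma~\ref{le:orbit}(a) says that $\beta\le1$. In finite dimension much more is true.

\begin{proposition}\label{pr:key}
There is a constant $C_0$, depending only on $n$ and $\Lambda$, with the following property. If $\rho$ is a flat radius at $q$, $0\le i\le l$ are integers, and the real numbers $0<R_i\le R_{i+1}\le\dots\le R_l\le\rho$ satisfy $R_l\le2^{i/2}R_i$, then
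$$
\sum_{j=i}^l\beta(2^j,R_j)\le C_0.
$$
In particular, $\sum_{j\ge0}\beta(2^j,\rho)\le C_0$ for every finite flat radius $\rho$.
\end{proposition}
\begin{proof}
Fix an integer $h\ge1$ and put
$$
\delta=2^{-h},\qquad\kappa=\delta^2/8,\qquad T=2^{48}n^4\Lambda^{10}\kappa^{-8},\qquad t_h=\lceil\log_2(16T/\delta^2)\rceil.
$$
We claim that $\beta(2^j,R_j)>\delta$ for at most $(n+1)t_h$ indices $j\in[i,l]$. Since $\beta\le1$ and $t_h$ grows linearly in $h$, the proposition then follows with $C_0=(n+1)\sum_{h\ge1}2^{1-h}t_h$.

Suppose the claim is false. Among these indices we can pick $j_0,\dots,j_n$ with $j_0\ge i+t_h$ and $j_{a+1}\ge j_a+t_h$. Put $r_a=R_{j_a}$ and $m_a=\delta^22^{j_a}/16$. The $m_a$ are integers and $m_0\ge2^iT$. Hence
\begin{equation}\label{eq:sep}
m_a\ge T,\qquad\text{and}\qquad m_b\ge Tm_a,\quad r_a\le r_b\le\sqrt{m_a}\,r_a\quad\text{for }a<b.
\end{equation}
For each $a$ take an $r_a$-orbit whose first $N=2^{j_a}$ steps have total length greater than $\delta r_a\sqrt N$. Its first $4m_a$ steps contribute at most $2r_a\sqrt{m_a}=\delta r_a\sqrt N/2$, and each later step is at most $\|v_{4m_a}\|$. Therefore
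$$
\|v_{4m_a}\|\ge\frac{\delta r_a}{2\sqrt N}=\frac{\kappa r_a}{\sqrt{m_a}}.
$$

Apply Lemma~\ref{le:chord} to these orbits in the order $a=n,n-1,\dots,0$. At stage $a$, let $\mathcal Y$ consist of the pairs $(z_k,v_k)$ and $(z_{k'},v_{k'})$ selected at the earlier stages, and call the two new points $x_a$ and $x_a'$. By \eqref{eq:chord1} and Lemma~\ref{le:orbit}, a pair $(y,w)$ selected at a stage $b>a$ satisfies
$$
d(y,q)\le r_b,\qquad\|w\|\le\frac{\Lambda r_b}{\sqrt{m_b}},\qquad g(y,w)\le\frac{4\Lambda r_b^2}{m_b}.
$$
So \eqref{eq:chord2} and \eqref{eq:sep} give, for $y\in\{x_b,x_b'\}$,
$$
|d^2(x_a',y)-d^2(x_a,y)|\le8n\,r_ar_b\left[64\Lambda\frac{m_a}{m_b}+16\Lambda\sqrt{\frac{m_a}{m_b}}+\frac8{\sqrt{m_a}}\right]\le\frac{704\,n\Lambda\,r_ar_b}{\sqrt T}.
$$
The same bound holds for $|Q(x_a,x_a';x_b,x_b')|$, by the definition of $Q$. Using the first inequality in \eqref{eq:chord1} for both chords, we obtain
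$$
|Q(x_a,x_a';x_b,x_b')|\le\frac{704\cdot64^2\,n\Lambda^5}{\kappa^4\sqrt T}\,d(x_a,x_a')\,d(x_b,x_b')\le\frac1{4n}\,d(x_a,x_a')\,d(x_b,x_b').
$$
All these points lie in $B[q,\rho]$ and $x_a\neq x_a'$. This contradicts the definition of a flat radius.
\end{proof}

For problems with a bounded solution set we need one more fact.

\begin{lemma}\label{le:coer}
If $S$ is bounded, there are $R,\delta>0$ such that $w\in A(y)$ and $\|w\|\le\delta$ imply $d(y,q)<R$.
\end{lemma}
\begin{proof}
Choose $R$ with $d(q,\cdot)<R$ on $S$. The map $J_1$ is nonexpansive (this well known fact is also the error-free case of Lemma~\ref{le:one} below). So $d(x,J_1x)$ has a positive minimum $\ell$ on the compact sphere $d(x,q)=R$. Let $w\in A(y)$ with $d(y,q)\ge R$, and let $x$ be the point of this sphere on the segment from $q$ to $y$. By \eqref{eq:exact}, $d(q,J_1x)\le\sqrt{R^2-\ell^2}\le R-\ell^2/(2R)$. Since $y=J_1(\exp_yw)$, we also have $d(J_1x,y)\le d(x,y)+\|w\|$. Thus
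$$
R+d(x,y)=d(q,y)\le R-\frac{\ell^2}{2R}+d(x,y)+\|w\|,
$$
and any $\delta<\ell^2/(2R)$ will do.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Convergence analysis}\label{sec:conv}
In this subsection $\{p^k\}$ is a run and T1--T3 hold. For $q\in S$ we write
$$
d_k=d(p^k,p^{k+1}),\qquad D_k=d(p^k,q),\qquad u_j=D_{2^j}.
$$
We begin by comparing one inexact step with one exact step.

\begin{lemma}\label{le:one}
If $z\in M$ and $z'=J_{\lambda_k}z$, then
$$
d^2(p^{k+1},z')+\big(d_k-d(z,z')\big)^2\le d^2(p^k,z)+2\|e^{k+1}\|\,d(p^{k+1},z')+2\epsilon_k.
$$
\end{lemma}
\begin{proof}
Write $p=p^k$ and $p'=p^{k+1}$. Take $y=z'$ and $w=\lambda_k\exp_{z'}^{-1}z$ in \eqref{eq:step}. As $\lambda_k\ge1$,
$$
\la\exp_{p'}^{-1}p,\exp_{p'}^{-1}z'\ra+\la\exp_{z'}^{-1}z,\exp_{z'}^{-1}p'\ra\le\|e^{k+1}\|\,d(p',z')+\epsilon_k.
$$
By \eqref{eq:cos}, twice the left side is at least $d_k^2+d^2(z,z')-2Q(p,p';z,z')+d^2(p',z')-d^2(p,z)$. Now use \eqref{eq:CS}.
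\end{proof}

The choice $z=q$ gives
\begin{equation}\label{eq:fejer}
D_{k+1}^2+d_k^2\le D_k^2+2\|e^{k+1}\|D_{k+1}+2\epsilon_k.
\end{equation}
Insert \eqref{eq:err}, together with $2\sigma_kd_kD_{k+1}\le d_k^2+\sigma_k^2D_{k+1}^2$ and $2D_{k+1}\le1+D_{k+1}^2$. This yields the usual quasi-Fej\'er estimate
\begin{equation}\label{eq:quasi}
(1-\sigma_k^2-\theta_k)D_{k+1}^2\le D_k^2+\theta_k+2\epsilon_k.
\end{equation}
By T1 and T2, $\sigma_k^2+\theta_k\to0$ and the sums $\sum_{i=k}^{2k-1}(\sigma_i^2+\theta_i)$ are bounded. Iterating \eqref{eq:quasi}, we find $K\ge1$ and $k_0$, independent of $q$, such that
\begin{equation}\label{eq:double}
D_m\le K(D_k+\chi_k)\quad\text{for }k_0\le k\le m\le2k,\qquad\text{where }\chi_k:=\Big(\sum_{i\ge k}(\theta_i+2\epsilon_i)\Big)^{1/2}\to0.
\end{equation}
This estimate may lose a constant factor on every dyadic block. The next lemma bounds the loss in terms of $\beta$ instead.

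\begin{lemma}\label{le:block}
There are $C_1\ge0$ and a summable sequence $\eta_j\ge0$ such that, for all large $j$ and every $R>0$ with $R\ge\max\{D_k:2^j\le k\le2^{j+1}\}$,
$$
u_{j+1}^2\le u_j^2+C_1R^2\beta(2^j,R)+(1+R^2)\eta_j.
$$
\end{lemma}
\begin{proof}
Let $P\ge\max\{1,16\bar\sigma^2\}$ be a power of two, and let $2^j\ge P$. Split $I_j$ into $P$ intervals of equal length, and let $W=\{k',\dots,k''-1\}$ be one of them. Define an $R$-orbit by $z_{k'}=p^{k'}$ and $z_{k+1}=J_{\lambda_k}z_k$ for $k\ge k'$, with steps $\ell_k$. Put
$$
E=\sum_{k\in W}\|e^{k+1}\|,\qquad\varepsilon=\sum_{k\in I_j}\epsilon_k,\qquad\Delta=\max_{k'\le k\le k''}d(p^k,z_k).
$$
Summing Lemma~\ref{le:one} gives
$$
d^2(p^m,z_m)+\sum_{k'\le k<m}(d_k-\ell_k)^2\le2E\Delta+2\varepsilon,\qquad k'\le m\le k''.
$$
Hence $\Delta\le2E+\sqrt{2\varepsilon}$, and then also $\big(\sum_W(d_k-\ell_k)^2\big)^{1/2}\le2E+\sqrt{2\varepsilon}$.

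Let $\alpha_k=\min\{\sigma_k,\bar\sigma/\sqrt k\}$ and $\alpha=(\sum_W\alpha_k^2)^{1/2}$. Then $\sigma_k\le\alpha_k+\tau_k$, $\alpha\le\bar\sigma/\sqrt P\le1/4$ and $\alpha\sqrt\varepsilon\le\Gamma_j$. By \eqref{eq:err} and the Cauchy--Schwarz inequality,
\begin{align*}
E&\le\sum_W(\theta_k+\tau_kd_k)+\sum_W\alpha_k\ell_k+\alpha\big(2E+\sqrt{2\varepsilon}\big)\\
&\le\sum_W(\theta_k+\tau_kd_k)+\bar\sigma R\,\beta(2^j,R)+\frac E2+\sqrt2\,\Gamma_j.
\end{align*}
Absorb $E/2$ and add over the $P$ intervals:
$$
\sum_{I_j}\|e^{k+1}\|\le2\sum_{I_j}(\theta_k+\tau_kd_k)+2P\bar\sigma R\,\beta(2^j,R)+3P\Gamma_j.
$$
On the other hand, \eqref{eq:fejer} gives $u_{j+1}^2+\sum_{I_j}d_k^2\le u_j^2+2R\sum_{I_j}\|e^{k+1}\|+2\varepsilon$. Combine the two inequalities and use $4R\tau_kd_k\le d_k^2+4R^2\tau_k^2$ and $2R\le1+R^2$. The lemma follows with $C_1=4P\bar\sigma$ and $\eta_j=3P\Gamma_j+\sum_{I_j}(4\tau_k^2+2\theta_k+2\epsilon_k)$.
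\end{proof}

\begin{theorem}\label{th:main}
Assume A1--A3 and T1--T3, and let $\{p^k\}$ be generated by Algorithm~\ref{alg}. Then either $\{p^k\}$ converges to a point of $S$, or $d(p^0,p^k)\to\infty$. The sequence converges to a point of $S$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\sum_k\sigma_k^2<\infty$;
\item[(b)] $\Omega$ is bounded;
\item[(c)] $M=\R^n$;
\item[(d)] $S$ is bounded and $\sigma_k\le\lambda_k\sqrt{2/k}$ for all large $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $q\in S$. In Steps 1 and 2 we assume that $D_k\not\to\infty$ and prove convergence.

\emph{Step 1: some cluster point is a solution.} By \eqref{eq:double}, there are $R$ and infinitely many $N$ such that $D_k\le R$ for $N\le k\le2N$. For $N\le k<2N$, \eqref{eq:fejer} and \eqref{eq:err} give
$$
\tfrac12d_k^2\le D_k^2-D_{k+1}^2+2R^2\sigma_k^2+2R\theta_k+2\epsilon_k.
$$
So $\sum_{k=N}^{2N-1}d_k^2$ is bounded over these $N$. Along a suitable subsequence we therefore have $d_k\to0$, $\|e^{k+1}\|\to0$ and $p^{k+1}\to\bar p$. In the limit, \eqref{eq:step} becomes $\la w,\exp_y^{-1}\bar p\ra\le0$ whenever $w\in A(y)$. Taking $y=J_1\bar p$ and $w=\exp_y^{-1}\bar p$, we get $J_1\bar p=\bar p$. Thus $\bar p\in S$.

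\emph{Step 2: convergence.} Take $q=\bar p$, and let $\rho$ be a finite flat radius at $q$. Every interval $[k,2k]$ contains a power of two, so $\liminf u_j=0$ by \eqref{eq:double}. By Proposition~\ref{pr:key}, the numbers
$$
\zeta_j=C_1\rho^2\beta(2^j,\rho)+(1+\rho^2)\eta_j
$$
are summable. If $j$ is large and $u_j\le\rho/(2K)$, then \eqref{eq:double} allows $R=\rho$ in Lemma~\ref{le:block}, and so $u_{j+1}^2\le u_j^2+\zeta_j$. Given $0<r\le\rho/(2K)$, choose a large $i$ with $u_i^2+\sum_{j\ge i}\zeta_j\le r^2$. By induction, $u_j\le r$ for all $j\ge i$. Hence $u_j\to0$, and \eqref{eq:double} gives $p^k\to\bar p$.

It remains to exclude $D_k\to\infty$ in the four cases. In case (a), $\{D_k\}$ is bounded by \eqref{eq:quasi}; this is the argument behind the square summability condition of \cite{HH,TH}. Case (b) is clear.

\emph{Step 3: case (c).} Here $\rho=\infty$ is a flat radius. Let $H=\exp\big(2K^2(C_0C_1+2\sum_j\eta_j)\big)$. Fix $i$ so large that $2^{i/2}\ge H$, $2^i\ge k_0$, $\chi_{2^i}\le1$, and Lemma~\ref{le:block} holds for $j\ge i$. For $j\ge i$ put
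$$
U_j=\max\{1,u_i,\dots,u_j\},\qquad R_j=2KU_j.
$$
By \eqref{eq:double}, Lemma~\ref{le:block} applies with $R=R_j$, and it gives
\begin{equation}\label{eq:growth}
U_{j+1}^2\le U_j^2\Big(1+4K^2\big(C_1\beta(2^j,R_j)+2\eta_j\big)\Big).
\end{equation}
We show by induction that $U_l\le HU_i$ for all $l\ge i$. This is clear for $l=i$. If it holds for $l$, then $R_l\le2^{i/2}R_i$, so $\sum_{j=i}^l\beta(2^j,R_j)\le C_0$ by Proposition~\ref{pr:key}. Multiplying \eqref{eq:growth} over $j=i,\dots,l$ gives $U_{l+1}\le HU_i$. Thus $\{u_j\}$ is bounded.

\emph{Step 4: case (d).} Suppose $D_k\to\infty$, and let $R,\delta$ be given by Lemma~\ref{le:coer}. Let $k$ be so large that $D:=D_{k+1}\ge2R$, and put
$$
p=p^{k+1},\qquad\mu=\delta/D,\qquad y=J_\mu p,\qquad w=\mu\exp_y^{-1}p\in A(y).
$$
Inequality \eqref{eq:exact} holds for any positive parameter, and shows that $d(p,y)\le D$. So $\|w\|\le\delta$, whence $d(y,q)<R$ and $d(p,y)\ge D/2$. Now \eqref{eq:step} gives
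$$
\lambda_k\la\exp_p^{-1}p^k,\exp_p^{-1}y\ra\le\epsilon_k+(\theta_k+\sigma_kd_k)D-\delta D/4.
$$
Replacing $y$ by $q$ changes the inner product by at most $Rd_k$. Hence, by \eqref{eq:cos},
\begin{align*}
D^2-D_k^2&\le-d_k^2+2d_k\Big(R+\frac{\sigma_k}{\lambda_k}D\Big)+2\epsilon_k+2\theta_kD-\frac{\delta D}{2\Lambda}\\
&\le\Big(R+\frac{\sigma_k}{\lambda_k}D\Big)^2+2\epsilon_k+2\theta_kD-\frac{\delta D}{2\Lambda}.
\end{align*}
Put $c=\delta/(4\Lambda)$. Since $D_k\to\infty$ and $\sigma_k,\theta_k,\epsilon_k\to0$, we obtain for all large $k$
\begin{equation}\label{eq:drift}
D_{k+1}^2-D_k^2\le\frac2kD_{k+1}^2-cD_{k+1}.
\end{equation}
For $\xi_k=D_k^2/((k-1)(k-2))$, this implies $\xi_{k+1}\le\xi_k-cD_{k+1}/k^2$. So $\{\xi_k\}$ converges and $\sum_kD_{k+1}/k^2<\infty$, which forces $\xi_k\to0$. Thus $D_{k+1}=o(k)$, and the right side of \eqref{eq:drift} is eventually negative. This contradicts $D_k\to\infty$.
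\end{proof}

\begin{remark}
Case (a) already contains \cite[Theorem 15]{BFP}, for both algorithms of that paper. Sections~\ref{sec:exact} and~\ref{sec:conv} use A1, A2 and \eqref{eq:incl} only through three facts: $A$ is monotone, the maps $J_\mu$ are defined on all of $M$, and \eqref{eq:step} holds.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Sharpness of the tolerances}
We first show that, for nonincreasing tolerances, no hypothesis can be weakened in cases (b) and~(c).

\begin{theorem}\label{th:iff}
Fix the parameter sequences of Algorithm~\ref{alg}, with $\{\sigma_k\}$ and $\{\epsilon_k\}$ nonincreasing. The following are equivalent:
\begin{enumerate}
\item[(i)] all runs converge, for every problem satisfying A1--A3 with $\Omega$ bounded;
\item[(ii)] all runs converge, for every problem satisfying A1--A3 with $M$ Euclidean;
\item[(iii)] the four conditions in \eqref{eq:mono} hold.
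\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{th:main}, (iii) implies (i) and (ii). Suppose (iii) fails. We construct a bounded divergent run with $\Omega=M=\R^n$, $n\le3$, for a continuous monotone map $X$ with $X(0)=0$. It is also a run when $\Omega$ is a large ball, so (i) and (ii) both fail.

We use the following observation. If $\delta_k\ge0$ and $\sum\delta_k=\infty$, there is a divergent sequence $t_k\in[0,1]$ with $|t_{k+1}-t_k|\le\delta_k$: move from $0$ to $1$ as fast as allowed, then back to $0$, and repeat.

\emph{Case 1: $\sum\theta_k=\infty$.} Take $X=0$ on $\R$, $\delta_k=\theta_k/\lambda_k$ and $p^k=t_k$.

\emph{Case 2: $\sum\epsilon_k=\infty$.} Take $X(y)=y-\pi(y)$ on $\R$, where $\pi$ is the projection onto $[0,1]$. For $t\in[0,1]$, $|u|\le1$ and $y\in\R$,
$$
(u-X(y))(t-y)\ge u(t-\pi(y))-uX(y)+X(y)^2\ge-2|u|.
$$
So $u\in X^{2|u|}(t)$. With $\delta_k=\min\{1,\epsilon_k/2\}/\lambda_k$, the sequence $p^k=t_k$ is a run with $e^{k+1}=0$.

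\emph{Case 3: $\sum\epsilon_k<\infty$ and $\sum\sigma_k\sqrt{\epsilon_k}=\infty$.} Take $X(x,t)=(x,0)$ on $\R^2$. Since $(x+u-y)(x-y)\ge-u^2/4$, we have $(x+u,0)\in X^{\epsilon}(x,t)$ if $u^2\le\epsilon$. Let $x_0=0$ and
$$
x_{k+1}=\frac{\lambda_kx_k-s_k}{1+\lambda_k},\qquad\text{where }s_k=\pm\sqrt{\epsilon_k}\text{ and }s_kx_k\ge0.
$$
This sequence is bounded, $\lambda_k(x_k-x_{k+1})=x_{k+1}+s_k$, and $|x_k-x_{k+1}|\ge\sqrt{\epsilon_k}/(1+\Lambda)$. So we may take $\delta_k=\sigma_k|x_k-x_{k+1}|/\lambda_k$. Then $p^k=(x_k,t_k)$ is a run, with $e^{k+1}=(0,\lambda_k(t_{k+1}-t_k))$.

\emph{Case 4: $\sup\sqrt k\,\sigma_k=\infty$.} We construct a continuous monotone map $B$ on $\C=\R^2$, with $B(0)=0$, whose exact orbit $z_k=z_{k+1}+B(z_{k+1})/\lambda_k$, $z_0=1$, satisfies
\begin{equation}\label{eq:long}
\sum_k\sigma_k|z_k-z_{k+1}|=\infty.
\end{equation}
The proof then ends as in Case 3, with $X(z,t)=(B(z),0)$ and $p^k=(z_k,t_k)$. The map $B$ places slower and slower rotations, of the kind used in \cite{GY}, on smaller and smaller annuli.

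For $r>0$, let $B_r(z)=0$ if $|z|\le r$, and
$$
B_r(z)=\Big(r\sqrt{\log(s/r)}+\mathrm i\,(s-r)\Big)\frac zs\qquad\text{if }s=|z|>r.
$$
This map is continuous. For $s>r$, the symmetric part of its derivative, in the polar frame, has positive diagonal entries with product $r^2/(2s^2)$, and off-diagonal entries $r/(2s)$. So it is positive definite. A line meets the circle $|z|=r$ at most twice, hence $B_r$ is monotone.

Since $\{\sigma_k\}$ is nonincreasing, $N^{-1/2}\sum_{k<N}\sigma_k$ is unbounded. Starting from $r_0=N_0=1$, choose for $m\ge1$ an integer $N_m\ge4N_{m-1}$ with
$$
\frac{r_{m-1}}{\sqrt{N_m}}\sum_{k<N_m}\sigma_k\ge m,\qquad\text{and set}\qquad r_m=\frac{r_{m-1}}{N_m},\quad\omega_m=\frac1{8\sqrt{N_m}}.
$$
Let $B=\sum_{m\ge1}\omega_mB_{r_m}$. The series converges locally uniformly, because $|B_r(z)|\le2|z|$. We can write $B(z)=(\phi(|z|)+\mathrm i\psi(|z|))z/|z|$ with $\phi,\psi$ nonnegative and nondecreasing.

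Fix $m$, and put $r=r_{m-1}$ and $N=N_m$. Only the terms with index $l\ge m$ contribute at radius $r$, and $\sum_{l\ge m}\omega_l\le2\omega_m$. Using $\log x\le x$, we get
$$
\phi(r)\le2\omega_m\sqrt{r_mr}=\frac r{4N},\qquad\psi(r)\le2\omega_mr=\frac r{4\sqrt N}.
$$
If $r/2\le s\le r$ and $|z_{k+1}|\le s$, then
$$
|z_k|\le\sqrt{(s+\phi(r))^2+\psi(r)^2}\le s+\phi(r)+\frac{\psi(r)^2}r<s+\frac r{2N}.
$$
As $|z_0|\ge r$, induction gives $|z_k|\ge r(1-k/(2N))\ge r/2$ for $k\le N$. So, for $k<N$,
$$
|z_k-z_{k+1}|\ge\frac{\psi(r/2)}\Lambda\ge\frac{\omega_m(r/2-r_m)}\Lambda\ge\frac r{32\Lambda\sqrt N}.
$$
The sum in \eqref{eq:long} is therefore at least $m/(32\Lambda)$, for every $m$.
\end{proof}

\begin{remark}
Finite dimension is essential. Let $\{\sigma_k\}$ be nonincreasing with $\sum\sigma_k^2=\infty$, and let $B$ multiply the $j$th coordinate of $\ell^2(\C)$ by $\mathrm i\,2^{-j/2}$. For $k\in I_j$, the $k$th step of the exact orbit from $\zeta=(\zeta_j)$ is at least $2^{-j/2}|\zeta_j|/(e\Lambda)$. The sequence $2^{j/2}\sigma_{2^{j+1}}$ is not square summable, so \eqref{eq:long} holds for some $\zeta\in\ell^2(\C)$. This gives a bounded run in $\ell^2(\C)\times\R$ that does not converge even weakly.
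\end{remark}

On curved manifolds the second alternative in Theorem~\ref{th:main} does occur. The next result shows that cases (a) and (d) are sharp.

\begin{theorem}\label{th:escape}
Let $\epsilon_k\equiv\theta_k\equiv0$. In each of the following cases there are a problem satisfying A1--A3, with $\Omega=M$, and a run with $d(p^0,p^k)\to\infty$.
\begin{enumerate}
\item[(i)] $\{\sigma_k\}$ is nonincreasing and $\sum\sigma_k^2=\infty$. Here one can take $\dim M=3$.
\item[(ii)] $\lambda_k\equiv1$ and $\sigma_k=C/\sqrt{k+1}$ with $C>\sqrt2$. Here one can take $\dim M=2$ and $S$ a singleton.
\end{enumerate}
\end{theorem}
\begin{proof}
Both examples are warped products \cite{BO}. Let $M=\R\times\R^{n-1}$, $n\in\{2,3\}$, carry the metric $dr^2+\sum_if_i(r)^2dx_i^2$, where each $f_i$ is smooth, positive, nondecreasing and convex. This metric is complete. Its curvature operator is diagonal in the basis of coordinate planes, with entries $-f_i''/f_i$ and, if $n=3$, $-f_1'f_2'/(f_1f_2)$. So $M$ is a Hadamard manifold. The nonzero covariant derivatives of the coordinate fields are
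$$
\nabla_{\partial_r}\partial_i=\nabla_{\partial_i}\partial_r=(f_i'/f_i)\,\partial_i,\qquad\nabla_{\partial_i}\partial_i=-f_if_i'\,\partial_r.
$$

Let $r_k$ increase to $\infty$, put $\Delta_k=r_{k+1}-r_k$, and let $\gamma_{i,k}>0$ be nonincreasing in $k$. Define $p^k=(r_k,(x_{i,k})_i)$ by $x_{i,0}=0$ and $x_{i,k+1}=x_{i,k}-\gamma_{i,k}/\lambda_k$. Then $d(p^0,p^k)\ge r_k-r_0\to\infty$. Linear interpolation, extended by constants, gives continuous nondecreasing functions $h_i:\R\to[0,\gamma_{i,0}]$ with $h_i(x_{i,k+1})=\gamma_{i,k}$. Put
$$
Y=\sum_ih_i(x_i)\,\partial_i.
$$
This field is monotone. Indeed, the $\partial_i$ are Killing fields, so for smooth nondecreasing $h_i$ we have $\la\nabla_\xi Y,\xi\ra=\sum_if_i^2h_i'\,dx_i(\xi)^2\ge0$. The general case follows by mollification.

The coordinate segment $c$ from $p^k$ to $p^{k+1}$ has velocity $\dot c=\Delta_k\partial_r-\lambda_k^{-1}\sum_i\gamma_{i,k}\partial_i$. Hence $\lambda_k\dot c(1)=\lambda_k\Delta_k\partial_r-Y(p^{k+1})$ and $\lambda_k\|\nabla_t\dot c\|\le\sum_i(f_if_i'\gamma_{i,k}^2+2f_i'\gamma_{i,k}\Delta_k)$, where $f_i$ and $f_i'$ are evaluated at $r_{k+1}$. With the same convention, Lemma~\ref{le:curve} gives
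\begin{equation}\label{eq:warp}
\big\|Y(p^{k+1})-\lambda_k\exp^{-1}_{p^{k+1}}p^k\big\|\le\lambda_k\Delta_k+\sum_i\Big(\tfrac12f_if_i'\gamma_{i,k}^2+f_i'\gamma_{i,k}\Delta_k\Big).
\end{equation}

(i) Let $n=3$, $\nu_k=\min\{\sigma_k,1\}/(16\Lambda^2)$, $r_0=0$ and $\Delta_k=\nu_k^2$. Then $r_k\to\infty$. We let the two warping functions bend alternately. Take $f_1=f_2=1$ on $(-\infty,-4]$. Let $f_1''$ be a sum of nonnegative bumps, one in each interval $(4m,4m+1)$, and let $f_2''$ be a sum of nonnegative bumps, one in each interval $(4m+2,4m+3)$, where $m\ge-1$. A bounded interval contains only finitely many $r_k$, so the bumps can be taken so large that $f_i(r_{k+1})\ge2^k$ for all $i$ and $k$. For every $r$, one of the $f_i$ is affine on $[r-1,r]$, and this one satisfies $f_i'(r)\le f_i(r)$.

Set $\gamma_{i,k}=\nu_k/(f_i+f_i')(r_{k+1})$. These numbers are nonincreasing and summable in $k$. So $x_{i,k}$ has a finite limit, at which $h_i$ vanishes, and $Y$ has a zero. Let $X$ be a maximal monotone extension of $Y$, and let $e^{k+1}$ be the vector on the left of \eqref{eq:warp}. Then
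$$
\|e^{k+1}\|\le\Lambda\nu_k^2+\nu_k^2+2\nu_k^3\le4\Lambda\nu_k^2\le\nu_k/4,\qquad\|Y(p^{k+1})\|\ge\max_if_i\gamma_{i,k}\ge\nu_k/2.
$$
It follows that $d(p^k,p^{k+1})\ge\nu_k/(4\Lambda)$. Hence $\|e^{k+1}\|\le16\Lambda^2\nu_k\,d(p^k,p^{k+1})\le\sigma_kd(p^k,p^{k+1})$, and $\{p^k\}$ is a run.

(ii) Let $n=2$ and choose $f_1$ with $f_1(r)=r$ for $r\ge1$. For a large integer $N$ put
$$
r_k=N(N+k-1),\qquad\gamma_k=\gamma_{1,k}=\sqrt{2/(N+k)}.
$$
Let $q=(1,0)$, and let $X$ be a maximal monotone extension of $Y+\partial d(\cdot,q)$. Since $\|Y(q)\|\le\gamma_0<1$, the set $X(q)$ contains a neighborhood of $0$. Monotonicity then forces $S=\{q\}$.

The right side of \eqref{eq:warp} equals $N(2+\gamma_k)$, and $\|Y(p^{k+1})\|=2N/\gamma_k$. So $d(p^k,p^{k+1})\ge N(2-3\gamma_0)/\gamma_k$. Subgradients of $d(\cdot,q)$ have norm at most $1$. Hence \eqref{eq:incl} holds with a residual of norm at most $N(2+\gamma_0)+1$, and
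$$
\frac{\|e^{k+1}\|}{d(p^k,p^{k+1})}\le\frac{2+\gamma_0+1/N}{2-3\gamma_0}\cdot\frac{\sqrt2}{\sqrt{k+1}}.
$$
The first factor tends to $1$ as $N\to\infty$. Thus $\{p^k\}$ is a run when $N$ is large.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Applications}\label{sec:appl}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We now specialize Theorem~\ref{th:main} to two of the problem classes considered in \cite{BFP}.

\subsection{Inexact proximal point method for optimization}
Let $f:M\to\R$ be convex and let $\Omega$ be closed and convex. The field $X=\partial f$ satisfies A1 and A2, and $A$ is the subdifferential of the sum of $f$ and the indicator function of $\Omega$; see \cite[Theorem 5.1 and Proposition 5.4]{LLM}. So $S$ is the set of minimizers of $f$ on $\Omega$. In this case the iterates cannot tend to infinity, whatever $M$, $\Omega$ and $S$ are.

\begin{theorem}\label{th:opt}
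Suppose that $f$ attains its minimum on $\Omega$ and that T1--T3 hold. Then every run of Algorithm~\ref{alg} with $X=\partial f$ converges to a minimizer of $f$ on $\Omega$.
\end{theorem}
\begin{proof}
Fix $q\in S$. Along an $R$-orbit, the subgradient inequality gives $f(z_k)-f(q)\le g_k$ and $\ell_k^2\le f(z_k)-f(z_{k+1})$ for $k\ge1$. By Lemma~\ref{le:orbit}(a),
$$
\sum_{k\ge m}\ell_k^2\le f(z_m)-f(q)\le\frac1m\sum_{k=1}^mg_k\le\frac{\Lambda R^2}{2m},\qquad m\ge1.
$$
Hence $\sum_{k=m}^{2m-1}\ell_k\le\sqrt\Lambda R$. Together with $\ell_0\le R$, this gives $\beta(2^j,R)\le\sqrt\Lambda\,(j+1)2^{-j/2}$ for every $R>0$. This summable bound can replace Proposition~\ref{pr:key} in Step 3 of the proof of Theorem~\ref{th:main}, which used $M=\R^n$ for no other purpose.
\end{proof}

\subsection{Inexact proximal point method for equilibrium problems}
Let $F:M\times M\to\R$ be convex in its second argument, with $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$ for $x,y\in\Omega$. An \emph{equilibrium} is a point $p\in\Omega$ with $F(p,\cdot)\ge0$ on $\Omega$. For $p\in\Omega$ put
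\begin{align*}
A(p)&=\{w\in T_pM:\ F(p,y)\ge\la w,\exp_p^{-1}y\ra\ \text{ for all }y\in\Omega\},\\
\partial_2^\epsilon F(p)&=\{u\in T_pM:\ F(p,y)\ge\la u,\exp_p^{-1}y\ra-\epsilon\ \text{ for all }y\in M\},
\end{align*}
and let $A$ be empty outside $\Omega$. The equilibria form the zero set $S$ of $A$.

\begin{theorem}
Assume T1--T3 and $S\ne\varnothing$. Assume also that the exact subproblem $\mu\exp_y^{-1}x\in A(y)$ has a solution $y$ for all $x\in M$ and $\mu>0$. Then the conclusions of Theorem~\ref{th:main} hold for Algorithm~\ref{alg} with $\partial_2^{\epsilon_k}F$ in place of $X^{\epsilon_k}$.
\end{theorem}
\begin{proof}
The inequality $F(p,y)+F(y,p)\le0$ shows that $A$ is monotone. If $u\in\partial_2^\epsilon F(p)+N_\Omega(p)$ and $w\in A(y)$, then
$$
\la u,\exp_p^{-1}y\ra+\la w,\exp_y^{-1}p\ra\le F(p,y)+\epsilon+F(y,p)\le\epsilon,
$$
so \eqref{eq:step} holds. The points $J_\mu x$ exist by assumption, and they are unique by the error-free case of the computation in Lemma~\ref{le:one}. These are the three facts listed in the remark after Theorem~\ref{th:main}.
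\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:concl}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
In finite dimension, relative errors of order $1/\sqrt k$ cannot make the proximal iterates oscillate, and no larger nonincreasing tolerance has this property. At this order the method can fail only by tending to infinity. That requires curvature, an unbounded constraint set and a field that is not a subdifferential. Three questions remain open here. Our necessity results concern nonincreasing tolerances, and we do not characterize arbitrary ones. We have kept the two-sided bound on $\lambda_k$ from \cite{BFP}, and do not know the thresholds without it. Finally, the manifold in Theorem~\ref{th:escape}(i) depends on $\{\sigma_k\}$. For unbounded solution sets, we have not determined the threshold on a fixed curved space, such as hyperbolic space or the cone of positive definite matrices.

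\begin{thebibliography}{99}
\bibitem{BBF} E.~E.~A. Batista, G.~C. Bento and O.~P. Ferreira. Enlargement of monotone vector fields and an inexact proximal point method for variational inequalities in Hadamard manifolds. \emph{J. Optim. Theory Appl.} 170 (2016), 916--931.
\bibitem{BFP} G.~C. Bento, O.~P. Ferreira and E.~A. Papa Quiroz. An inexact proximal point method for variational inequality on Hadamard manifolds. arXiv:2103.02116, 2021.
\bibitem{BN} I.~D. Berg and I.~G. Nikolaev. Quasilinearization and curvature of Aleksandrov spaces. \emph{Geom. Dedicata} 133 (2008), 195--218.
\bibitem{BO} R.~L. Bishop and B. O'Neill. Manifolds of negative curvature. \emph{Trans. Amer. Math. Soc.} 145 (1969), 1--49.
\bibitem{BD} A. B\"ohm and A. Daniilidis. Ubiquitous algorithms in convex optimization generate self-contracted sequences. arXiv:2003.04201, 2020.
\bibitem{BL} H. Br\'ezis and P.-L. Lions. Produits infinis de r\'esolvantes. \emph{Israel J. Math.} 29 (1978), 329--345.
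\bibitem{BIS} R.~S. Burachik, A.~N. Iusem and B.~F. Svaiter. Enlargement of monotone operators with applications to variational inequalities. \emph{Set-Valued Anal.} 5 (1997), 159--180.
\bibitem{CK} P. Chaipunya and F. Kohsaka. The proximal point method and its two variants for monotone vector fields in Hadamard spaces. arXiv:2605.01354, 2026.
\bibitem{FO} O.~P. Ferreira and P.~R. Oliveira. Proximal point algorithm on Riemannian manifolds. \emph{Optimization} 51 (2002), 257--270.
\bibitem{GY} G. Gu and J. Yang. Optimal nonergodic sublinear convergence rate of proximal point algorithm for maximal monotone inclusion problems. arXiv:1904.05495, 2019.
\bibitem{HH} D. Han and B. He. A new accuracy criterion for approximate proximal point algorithms. \emph{J. Math. Anal. Appl.} 263 (2001), 343--354.
\bibitem{LMT} B.~K. Le, B.~S. Mordukhovich and M.~A. Th\'era. Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions. arXiv:2606.01536, 2026.
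\bibitem{LLM} C. Li, G. L\'opez and V. Mart\'in-M\'arquez. Monotone vector fields and the proximal point algorithm on Hadamard manifolds. \emph{J. London Math. Soc.} 79 (2009), 663--683.
\bibitem{LY} C. Li and J.-C. Yao. Variational inequalities for set-valued vector fields on Riemannian manifolds: convexity of the solution set and the proximal point algorithm. \emph{SIAM J. Control Optim.} 50 (2012), 2486--2514.
\bibitem{LSV} M.~S. Louzeiro, R. Serra and S. Vieira. Inexact proximal method on Hadamard manifolds. arXiv:2611.26873, 2026.
\bibitem{Nemeth} S.~Z. N\'emeth. Variational inequalities on Hadamard manifolds. \emph{Nonlinear Anal.} 52 (2003), 1491--1498.
\bibitem{Rock} R.~T. Rockafellar. Monotone operators and the proximal point algorithm. \emph{SIAM J. Control Optim.} 14 (1976), 877--898.
\bibitem{SS} M.~V. Solodov and B.~F. Svaiter. A hybrid projection-proximal point algorithm. \emph{J. Convex Anal.} 6 (1999), 59--70.
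\bibitem{TH} G.-J. Tang and N.-J. Huang. An inexact proximal point algorithm for maximal monotone vector fields on Hadamard manifolds. \emph{Oper. Res. Lett.} 41 (2013), 586--591.
\bibitem{WLLY} J. Wang, C. Li, G. L\'opez and J.-C. Yao. Convergence analysis of inexact proximal point algorithms on Hadamard manifolds. \emph{J. Global Optim.} 61 (2015), 553--573.
\end{thebibliography}
\end{document}
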